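# EXACT CONVERSION OF DEPENDENT NOISES INTO WHITE GAUSSIAN NOISE BY RANDOM PROBING

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

An unknown nonrandom function is measured with additive noises. The noises are independent of the current probing sign, but they may depend on the whole past and need not have moments. We construct a procedure that answers adaptively chosen requests for half-differences of function values, known to be at most $a$ in modulus. If the function is bounded and the noise laws are tight, every request is answered and the errors are *exactly* independent $N(0,a^2)$ variables. If the function and a fraction $\alpha$ of the noise values are bounded by $a$, the long-run cost is $O(\alpha^{-2})$ measurements per answer. For weak signals, the rate of conversion approaches the Fisher information of the limiting empirical law of the noise. Both rates are optimal. Risk bounds for white Gaussian noise with an unknown offset thus pass to dependent noises for every uniformly bounded class of functions.

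## 1. INTRODUCTION

Let $f$ be an unknown function, observed through measurements

$$y_n=f(x_n)+\xi_n,\qquad n=1,2,\dots$$

Granichin [1,2] showed that the noises $\xi_n$ need not be independent or centred, provided that the points $x_n$ carry a random probing perturbation independent of them. For noises with bounded second moments and a strong minimum of smoothness $\beta$, he obtained the mean square rate $n^{-(\beta-1)/\beta}$. Polyak and Tsybakov [3] had found this rate to be optimal for independent noises.

The same agreement has since been established for the dependence on the dimension [4,5] and for linear bandits [6,7]. Each of these results concerns particular classes of functions and particular algorithms, and each needs a moment or boundedness condition on the noise. Without moments, it is known for linear regression that a fraction $\alpha$ of moderate noise values gives an effective sample size of order $\alpha^2n$ [8].

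This paper gives a general reason for the agreement. By probing, one can turn measurements with dependent noises into measurements of bounded differences of $f$ with exactly white Gaussian noise. The noise can delay the answers, but it cannot make any sequence of answers more probable than it is in the Gaussian model (Theorem 1). Theorem 2 finds the optimal rate of conversion. For weak signals, a noise of mean power $\sigma^2$ is asymptotically as good as white Gaussian noise of variance $\sigma^2$, with no loss in the constant. Theorem 3 transfers Gaussian risk and regret bounds for any uniformly bounded class, assuming only that moderate noise values are frequent enough. No smoothness or convexity is used.

The method belongs to the theory of exact simulation from coins of unknown bias [9,10]. In particular, we use recursion with locally correct steps, as in [11]. Approximate conversions of several known noise laws into the Gaussian law are given in [12]. Those works have an input with a fixed law from a known family. For bounded measurements, probing produces such an input at once (Theorem 4(a)). The difficulty is an unbounded noise that reacts to the past, since any truncation then distorts the signal by an amount that the noise controls.

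The results count measurements in exact real arithmetic. The absolute constants are poor, and no claim is made about computing time. The last section treats the signal detection problem of [1] and functions with a random parameter.

## 2. PROBLEM STATEMENT

Let $f$ be a measurable real function on an arbitrary measurable space. A *method* is a sequential rule. From a random seed $U$ and the earlier answers $Y_1,\dots,Y_{j-1}$, it selects two points $x_j^+,x_j^-$ and requests the value of

$$\Delta_j=\tfrac12\big(f(x_j^+)-f(x_j^-)\big).$$

Procedures of Kiefer–Wolfowitz type have this form. In the *Gaussian model* the answers are $Y_j=\Delta_j+aZ_j$, where the $Z_j$ are independent standard normal variables, independent of $U$. Probability in this model is denoted by $\mathbb P_G$.

A *converter* must produce the answers from real measurements. While request $j$ is open, at its step $n$ it draws a fair probing sign $\zeta_n$ and measures at $x_n=x_j^{\zeta_n}$. It may also draw auxiliary random numbers $\omega_n$, independent of $\zeta_n$. It gives the answer $Y_j$ at a moment of its choice. Let $J_n$ be the number of answers after $n$ measurements, and $J_\infty=\lim J_n$.

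We make two assumptions.

1. The number $a>0$ is known, and $|\Delta_j|\le a$ for all $j$, whatever the seed and the answers are.

2. There is a filtration $(\mathcal F_n)$ such that $U$ is $\mathcal F_0$-measurable, $\xi_n,\zeta_n,\omega_n$ are $\mathcal F_n$-measurable, and $(\zeta_n,\omega_n)$ is independent of $(\mathcal F_{n-1},\xi_n)$.

Assumption 2 is the independence condition of [1], extended to the auxiliary numbers. The noise may be chosen by an opponent who knows $f$, the method, the converter and the whole past.

The converter is tuned by *scores*. A score at scale $s>0$ is a pair of functions $(\psi,\Lambda)$, holomorphic in the strip $|\mathrm{Im}\,z|<s$ and real on the real line. We require that, for all real $y$ and complex $|u|<s$, we have $\Lambda(y)>0$ and

$$\psi(y)^2\le\Lambda(y)\le s^{-2},\qquad |\psi'(y+u)|\le\Lambda(y),\qquad |\Lambda'(y+u)|\le\Lambda(y)/s. \tag{1}$$

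The scores at a given scale form a convex set, and they are also scores at every smaller scale. The scale $s$ is fixed. The score $(\psi_n,\Lambda_n)$ used at step $n$ may be chosen from the $\mathcal F_{n-1}$-measurable data of the converter.

Below, $C$ denotes absolute constants, $\phi$ is the standard normal density, and $p(z;\rho,q)$ is the density of $N(\rho,1-q)$ at $z$.

## 3. MAIN RESULT

We describe the converter for $s=1$. In the general case one divides the measurements by $s$ and replaces $a,\psi(y),\Lambda(y)$ by $a/s,\ s\psi(sy),\ s^2\Lambda(sy)$.

Put $\mu=\Delta_j/a\in[-1,1]$ for the open request. The converter keeps a *formula* $G(X_1,\dots,X_r)$ for $Y_j/a$. Here $G$ is a known function, and each $X_i$ is a formal variable with a known *weight* $w_i$. The variables stand for independent $N(w_i\mu,1)$ observations that have not yet been obtained. A new request starts with the formula $X_1$, of weight 1.

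Variables are eliminated by substitutions. Given a weight $w$ and functions $\rho_\pm,q_\pm,\eta_\pm$ of $\mu$, put

$$r_\mu(t)=\frac{2\phi(z)-\sum_\pm(1-\eta_\pm)\,p(z;\rho_\pm,q_\pm)}{\eta_++\eta_-},\qquad z=t-w\mu. \tag{2}$$

To *repair* a variable of weight $w$ with these data is to replace it by a randomly drawn expression in $N$ new variables of weight 1. This expression does not involve $\mu$, and it has density $r_\mu$ when the new variables are independent $N(\mu,1)$. It is constructed in Lemmas 1 and 2.

Step $n$ has three parts. We drop the index $n$.

**A.** Take the last variable $X$ of the formula and let $w$ be its weight. Draw $\zeta$ and measure $y$. Define

$$h=a/w,\qquad \delta(y)=10a^{9/4}\Lambda(y),\qquad q(y)=h^2\psi(y)^2+2\delta(y),\qquad \eta(y)=20\delta(y).$$

With probability $1-\eta(y)$ substitute

$$X=h\zeta\psi(y)+\sqrt{1-q(y)}\;X',\qquad X'\text{ of weight } w'=w\,\frac{1-h^2\psi'(y)}{\sqrt{1-q(y)}}. \tag{3}$$

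Otherwise repair $X$ with the following data, regarded as functions of $\mu$ for the observed $y,\zeta$:

$$\begin{gathered}v=y-\zeta a\mu,\qquad y_\pm=v\pm a\mu,\\ \rho_\pm=h\big(\pm\psi(y_\pm)-a\mu\psi'(y_\pm)\big),\qquad q_\pm=q(y_\pm),\qquad \eta_\pm=\eta(y_\pm).\end{gathered} \tag{4}$$

**B.** Suppose that (3) was used. If $w'>1$, *split* $X'$: substitute $X'=(X''+X''')/\sqrt2$, with two new variables of weight $w'/\sqrt2$.

If $w'<a^{1/4}$, *close* $X'$ as follows. Put $\delta=3a^{1/4}$. With probability $1-20\delta$ replace $X'$ by a number drawn from $N(0,1-2\delta)$. Otherwise repair it with

$$\rho_\pm=-w'\mu,\qquad q_\pm=2\delta,\qquad \eta_\pm=20\delta. \tag{5}$$

**C.** If no variable remains, the formula is a number. Give $a$ times this number as the answer and open the next request.

**Theorem 1.** *There are absolute constants $C_0$ and $\varepsilon_0\in(0,1/2]$, with $C_0\varepsilon_0^{1/4}\le1/2$, such that the following holds. Let assumptions 1 and 2 hold and let $a\le\varepsilon_0s$. Then the converter is well defined and has two properties.*

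*(i) For every $m\le\infty$ and every measurable set $A$,*

$$\mathbb P\{J_\infty\ge m,\ (U,(Y_j)_{j\le m})\in A\}\le\mathbb P_G\{(U,(Y_j)_{j\le m})\in A\}. \tag{6}$$

*If $J_\infty\ge m$ with probability one, equality holds.*

*(ii) For all $n$,*

$$J_n\ge a^2\sum_{i=1}^n g_i(y_i)-1-M_n,\qquad g_i=2\psi_i'-\psi_i^2-C_0(a/s)^{1/4}\Lambda_i. \tag{7}$$

*Here $(M_n)$ is a supermartingale, $M_0=0$, and $\mathbb P\{\sup_nM_n\ge u\}\le1/(1+u)$ for all $u>0$.*

Note that the theorem puts no restriction on the size of the noise. In (3) the measurement supplies part of the mean and part of the variance of $X$. The substitution is nearly correct in law, and the rare repairs make it exactly correct. Each repair creates new variables, and the point of (ii) is that few are created in total.

The proof begins with two lemmas.

**Lemma 1.** *Let $K\ge1$. There are a random element $\omega$ and an integer $N=N(\omega)\ge1$, depending only on $K$, with $\mathbb EN^2<\infty$ and the following property. Let $r_\mu$, $|\mu|\le2$, be probability densities, smooth in $\mu$, such that*

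$$r_\mu(t)\ge K^{-1}e^{-0.55t^2},\qquad |\partial_\mu^jr_\mu(t)|\le Ke^{-0.45t^2},\quad 0\le j\le8. \tag{8}$$

*Then there is a function $T$ such that, for every $|\mu|\le1$, the variable $T(\omega,X_1,\dots,X_N)$ has density $r_\mu$ when the $X_i$ are independent $N(\mu,1)$ and independent of $\omega$.*

Proof. We use rejection sampling. Fix a smooth $2\pi$-periodic function $\chi:\mathbb R\to[-2,2]$ equal to the identity on $[-1,1]$.

In one trial, draw independently a point $t$ with density proportional to $e^{-0.45t^2}$, a nonzero integer $k$ with probability $\pi_k$ proportional to $k^{-6}$, and a uniform $V\in[0,1]$. The periodic function

$$F(\mu)=e^{0.45t^2}r_{\chi(\mu)}(t)/(2K)$$

satisfies $\lambda\le F\le1/2$, where $\lambda=e^{-0.1t^2}/(2K^2)$. By (8), its Fourier coefficients satisfy $|c_k|\le Ck^{-8}$.

Let $\bar X$ and $\tilde X$ be the means of $l$ and of $k^2$ fresh variables $X_i$, where $l=l(t)$ is chosen below. Put

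$$\hat F=F(\bar X)+\mathrm{Re}\Big[\pi_k^{-1}c_k\big(1-e^{-k^2/(2l)}\big)e^{1/2+ik\tilde X}\Big].$$

Given $t$, the first term has mean $\sum_jc_je^{ij\mu-j^2/(2l)}$. Given $k$, the variable $e^{1/2+ik\tilde X}$ has mean $e^{ik\mu}$. Hence $\mathbb E(\hat F\mid t)=F(\mu)$.

The second term is at most $C_1/l$ in modulus, with $C_1$ absolute. Take $l=\lceil2C_1/\lambda\rceil$. Then $\lambda/2\le\hat F\le1$ always. Accept $t$ if $V\le\hat F$. In a sequence of independent trials, the first accepted point has density proportional to $e^{-0.45t^2}F(\mu)$, so its density is $r_\mu$.

A trial with $V\le\lambda/2$ is accepted whatever the $X_i$ are. Let $\omega$ consist of the triples $(t,k,V)$ up to the first such trial. Let $N$ be the sum of $l+k^2$ over these trials, and let $T$ be the first accepted point. Neither $\omega$ nor $N$ depends on the family $r_\mu$.

Finally, $S^2=\mathbb E(l+k^2)^2$ is finite, because $\lambda^{-2}$ is proportional to $e^{0.2t^2}$ and $\sum k^4\pi_k<\infty$. With $\pi_*=\mathbb E\lambda/2>0$, Minkowski's inequality gives

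$$(\mathbb EN^2)^{1/2}\le S\sum_{i\ge0}(1-\pi_*)^{i/2}<\infty.\qquad∎$$

**Lemma 2.** *There are absolute constants $\delta_0>0$ and $K$ with the following property. Let $0<\delta\le\delta_0$ and $0\le w\le1$. Let $b,\rho_\pm,q_\pm,\eta_\pm$ be holomorphic in the disc $|\mu|<3$, real for real $\mu$, and let them satisfy*

$$|b|^3\le\delta,\qquad|\rho_\pm\mp b|\le\delta,\qquad|q_\pm-b^2-2\delta|\le\delta,\qquad|\eta_\pm-20\delta|\le10\delta \tag{9}$$

*in this disc. Then (2) defines probability densities satisfying (8).*

Proof. We first prove the upper bounds. Let $t$ be real, $|\mu|<3$ and $z=t-w\mu$. The function $p(z;\rho,q)$ is holomorphic for $|\rho|<1$, $|q|<1/100$, and is bounded there by $Ce^{-0.45t^2}$. By (9), $|\rho_\pm|\le2\delta^{1/3}$ and $|q_\pm|\le4\delta^{2/3}$. Apply Cauchy's estimates to the terms $\rho^iq^j$ of the Taylor series with $i+2j\ge3$. This gives

$$p(z;\rho_\pm,q_\pm)=\phi(z)-\rho_\pm\phi'(z)+\tfrac12(\rho_\pm^2-q_\pm)\phi''(z)+O(\delta e^{-0.45t^2}).$$

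Also $\rho_++\rho_-=O(\delta)$ and $\rho_\pm^2-q_\pm=O(\delta)$. So the numerator in (2) is $O(\delta e^{-0.45t^2})$, while the denominator is at least $20\delta$ in modulus. Thus $|r_\mu(t)|\le Ce^{-0.45t^2}$ in the disc. Cauchy's estimates in $\mu$ bound the derivatives on $[-2,2]$.

Now let $\mu$ be real. We have

$$\ln\frac{p(z;\rho,q)}{\phi(z)}=\Big[-\tfrac12\ln(1-q)-\frac{\rho^2}{2(1-q)}\Big]+\frac{\rho z}{1-q}-\frac{qz^2}{2(1-q)}.$$

Take $\rho=\rho_\pm$ and $q=q_\pm$, so that $b^2+\delta\le q\le b^2+3\delta$. For small $\delta$ the bracket is at most $(q-\rho^2)/2+q^2\le2\delta$, and $|\rho/(1-q)\mp b|\le3\delta$. Since $3|z|-z^2/2\le9/2$, we obtain

$$p(z;\rho_\pm,q_\pm)\le\phi(z)\exp\big(\pm bz-b^2z^2/2+7\delta\big).$$

The inequality $\cosh u\le e^{u^2/2}$ now gives

$$\tfrac12\sum_\pm(1-\eta_\pm)p(z;\rho_\pm,q_\pm)\le(1-10\delta)e^{7\delta}\phi(z)\le(1-2\delta)\phi(z).$$

As $\eta_\pm\le30\delta$, we get $r_\mu(t)\ge\phi(z)/15$, which implies the lower bound in (8). Integration of (2) shows that $\int r_\mu=1$. ∎

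**Proof of Theorem 1.** We take $s=1$ and $a$ smaller than a suitable absolute constant.

*The converter is well defined.* Suppose that all weights lie in $[a^{1/4},1]$ at the start of a step. Then $h\le a^{3/4}$. Write $\Lambda=\Lambda(y)$ and $\delta=\delta(y)$. By (1) and Cauchy's estimate,

$$|\psi(y+u)|\le2\sqrt\Lambda,\qquad|\psi''(y+u)|\le2\Lambda\qquad(|u|\le1/2).$$

For complex $|\mu|<3$, the points $v,y_\pm$ in (4) are within $6a$ of $y$, and $|y_\pm-v|\le3a$. Put $b=h\psi(v)$. Then $|b|^3\le8a^{9/4}\Lambda$. Taylor's formula at $y_\pm$ gives

$$|\rho_\pm\mp b|=h\,\big|\psi(y_\pm)+(v-y_\pm)\psi'(y_\pm)-\psi(v)\big|\le9a^{11/4}\Lambda.$$

Since $|\delta(y_\pm)-\delta|\le6a\delta$, we also have

$$|q_\pm-b^2-2\delta|\le12a^{5/2}\Lambda+12a\delta,\qquad|\eta_\pm-20\delta|\le120a\delta.$$

So the data (4) satisfy (9). The data (5) satisfy (9) with $b=0$. Both repairs therefore exist, and $\mathbb EN^2\le C$.

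Put $H=2\psi'(y)-\psi(y)^2$, so that $|H|\le3\Lambda$. From (3),

$$w'^2-w^2=\frac{-a^2H+a^2h^2\psi'(y)^2+2w^2\delta}{1-q(y)}=-a^2H+O(a^{9/4}\Lambda). \tag{10}$$

In particular $|w'^2-w^2|\le4a^2\Lambda$ and $0<w'\le\sqrt2$. After part B all weights again lie in $[a^{1/4},1]$.

*Proof of (i).* Let $\mu$ have its true value. Then

$$v=\tfrac12\big(f(x_j^+)+f(x_j^-)\big)+\xi_n.$$

Condition on $\mathcal F_{n-1}$ and $\xi_n$. The number $v$ is now fixed. Hence so are all the quantities in (4) and the density $r_\mu$: they are the same for both values of $\zeta$. The sign $\zeta$ is still fair, and $y=y_\zeta$.

Give the new variables their intended normal laws. For $\zeta=\pm1$, the right side of (3) has density $p(t-w\mu;\rho_\pm,q_\pm)$. Averaged over the sign and the auxiliary numbers, the expression substituted for $X$ therefore has density

$$\tfrac12\sum_\pm\Big[(1-\eta_\pm)\,p(t-w\mu;\rho_\pm,q_\pm)+\eta_\pm r_\mu(t)\Big]=\phi(t-w\mu),$$

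by (2). This is the intended density of $X$, and the expression is independent of the other variables. Splitting plainly preserves the law as well. So does closing, by (2) and (5).

Imagine that after step $n$ the remaining variables are drawn from their intended laws, and all later requests are answered in the Gaussian model. Let $Q_n$ be the resulting law of $(U,Y_1,Y_2,\dots)$, given $\mathcal F_n$. We have just shown that $\mathbb E(Q_n(A)\mid\mathcal F_{n-1})=Q_{n-1}(A)$. Hence $\mathbb EQ_n(A)=\mathbb P_G(A)$.

Let $A$ depend only on $U,Y_1,\dots,Y_m$, with $m<\infty$. Then $Q_n(A)=1$ whenever $J_n\ge m$ and the seed and the actual answers lie in $A$. Letting $n\to\infty$ proves (6). For $m=\infty$ this gives (6) on cylinder sets, and the monotone class theorem extends it to all sets. If $J_\infty\ge m$ almost surely, (6) applied to the complement of $A$ gives equality.

*Proof of (ii).* Let $W_n\ge0$ be the sum of the squared weights after step $n$, with $W_0=1$. Let $R_n'$ and $R_n''$ be the numbers of variables created by repairs in parts A and B of that step.

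Part A changes the sum by at most $w'^2-w^2+R_n'$, whichever branch is taken. Part B increases it by at most $R_n''$, and each answer adds 1. Write $L_n=\sum_{i\le n}\Lambda_i(y_i)$. By (10),

$$0\le W_n\le1+J_n-a^2\sum_{i\le n}H_i+Ca^{9/4}L_n+\sum_{i\le n}(R_i'+R_i''). \tag{11}$$

Regard $X'$ in (3) as the continuation of $X$. Every variable is then born with squared weight at least $1/2$, and can be closed only when its squared weight is below $1/4$. Measurement $i$ changes one squared weight, by at most $4a^2\Lambda_i(y_i)$. So there are at most $16a^2L_n$ closings in $n$ steps.

Consider the sequence $R_1',R_1'',R_2',\dots$, and condition each term on everything that precedes the corresponding choice of branch. The first two conditional moments of $R_i'$ are at most $Ca^{9/4}\Lambda_i(y_i)$. Those of $R_i''$ are at most $Ca^{1/4}$ if step $i$ contains a closing, and are zero otherwise. Let $B_n$ be the sum of all the conditional means and conditional variances through step $n$. Then

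$$B_n\le Ca^{9/4}L_n.$$

Put $M_n=\sum_{i\le n}(R_i'+R_i'')-B_n$. Now (11) gives (7).

The process $M_n$ is a martingale minus the sum of its conditional variances, so it is a supermartingale. The Dubins–Savage inequality [13] states that such a difference ever reaches the level $u$ with probability at most $1/(1+u)$. It remains to decrease $\varepsilon_0$ so that $C_0\varepsilon_0^{1/4}\le1/2$. ∎

## 4. THE RATE OF CONVERSION

An answer carries Fisher information $a^{-2}$ about the requested difference. So $J_n/(a^2n)$ is the Gaussian information obtained per measurement. For a law $Q$ on the line put

$$I(Q)=\sup_\psi\int(2\psi'-\psi^2)\,dQ,$$

where the supremum is over compactly supported $C^1$ functions. This is the Fisher information of $Q$ for location [14, Section 4.4].

**Theorem 2.** *Let assumptions 1 and 2 hold.*

*(a) Let $|f|\le a$ and $0<\alpha\le1$. There is a score, depending only on $a$ and $\alpha$, for which*

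$$J_n\ge c_0\alpha^2n-1-M_n \tag{12}$$

*whenever at least $\alpha n$ of the values $|\xi_1|,\dots,|\xi_n|$ are at most $a$. The constant $c_0>0$ is absolute.*

*(b) For every $a$ there is a rule for choosing scores that uses no prior information on the noise and has the following two properties.*

*First, if $f$ is bounded and the laws of the $\xi_n$ are tight, then $J_\infty=\infty$ with probability one.*

*Second, suppose that with probability one $\limsup n^{-1}\sum_{i\le n}\xi_i^2\le\sigma^2$, and put $I=\sigma^{-2}$. Alternatively, suppose that with probability one the empirical law of the noise converges weakly to $Q$, and put $I=I(Q)$. Fix numbers $f_0$ and $I'<I$. If $a$ is small enough, depending only on $f_0$, $I'$ and $\sigma$ or $Q$, then*

$$\liminf_{n\to\infty}\frac{J_n}{a^2n}\ge I'$$

*almost surely on the event that $|f(x_n)-f_0|\le a$ for all large $n$.*

*(c) Let the noises be independent of the past, with a common law $Q$ and $I(Q)<\infty$. Let every request concern one pair with $f(x^\pm)=\pm\Delta$. Suppose that some converter satisfies (6) and $\mathbb P\{J_n\ge a^2I'n\}\to1$ for every $|\Delta|<a$. Then $I'\le I(Q)$.*

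The condition $\mathbb E\xi_n^2\le\sigma^2$ of [1] implies tightness. Under it, for bounded $f$, the whole trajectory of the method has exactly its Gaussian law. Limit distributions and almost sure rates carry over when time is counted in answers.

Part (c) shows that both values of $I$ in (b) are optimal. For $\alpha\le1/2$, Gaussian noise with standard deviation $a/(2\alpha)$ has $\mathbb P\{|\xi|\le a\}>\alpha$. So (c) also shows that $c_0\alpha^2$ in (12) cannot be replaced by a number greater than $4\alpha^2$.

Proof. (a) Put $\gamma=\alpha/150$, $\kappa(y)=16/(16+y^2)$ and

$$\psi(y)=4\gamma\arctan(y/4),\qquad\Lambda(y)=2\gamma\kappa(y)+40\gamma^2.$$

Then $\psi'=\gamma\kappa$ and $\psi^2\le40\gamma^2$. For $|u|<1$ we have $|2yu+u^2|\le\frac5{16}(16+y^2)$, whence $|\kappa(y+u)|\le\frac{16}{11}\kappa(y)$. Also $|\kappa'/\kappa|\le2/3$ in the unit strip. Thus (1) holds at scale 1, and

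$$\big(s^{-1}\psi(y/s),\ s^{-2}\Lambda(y/s)\big) \tag{13}$$

is a score at scale $s$. The coefficient of $\Lambda$ in (7) is at most $1/2$, so for this score

$$s^2g(y)\ge\gamma\kappa(y/s)-60\gamma^2\ge0.9\gamma\,\mathbf 1\{|y|\le s\}-60\gamma^2. \tag{14}$$

Take $s=a/\varepsilon_0\ge2a$. Then $|\xi_i|\le a$ implies $|y_i|\le s$. Since $0.9\gamma\alpha-60\gamma^2=\alpha^2/300$, we get (12) with $c_0=\varepsilon_0^2/300$.

(b) Take $s=\max(\sqrt a,\,a/\varepsilon_0)$. Form a countable list of scores at scale $s$. It contains the scores (13) with $\alpha=1/2$ at the scales $s,2s,4s,\dots$. It also contains every score at scale $s$ in which $\Lambda$ is a rational constant and $\psi$ is a trigonometric polynomial with rational frequencies and coefficients.

For $2^l\le n<2^{l+1}$, mix the first $l+1$ entries by exponential weights, with the values $g(y_i)$ as gains. The gains are bounded by $4s^{-2}$ in modulus. On every initial part of this period, the weighted gain falls short of the best entry by $O(s^{-2}\sqrt{2^l\ln(l+2)})$ [15, Theorem 2.2]. The function $g$ is concave in the score. Hence, for each entry of the list and its function $g$,

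$$\sum_{i\le n}g_i(y_i)\ge\sum_{i\le n}g(y_i)-o(n). \tag{15}$$

Suppose that $f$ is bounded and the noise laws are tight. Given $\epsilon>0$, choose $s'=2^ls$ with $\mathbb P\{|y_i|>s'\}\le\epsilon$ for all $i$. By Fatou's lemma and Markov's inequality, with probability at least $1-2\epsilon$ there are infinitely many $n$ for which at least half of $|y_1|,\dots,|y_n|$ are at most $s'$. Since $\sup M_n<\infty$ almost surely, (7), (15) and (14) at scale $s'$ give $J_\infty=\infty$ on this event. Letting $\epsilon\to0$ proves the first property.

For the second, we find a trigonometric polynomial $\psi$ with rational frequencies such that

$$\liminf n^{-1}\sum_{i\le n}(2\psi'-\psi^2)(\xi_i)\ge I'' \tag{16}$$

for some constant $I''>I'$.

In the case of bounded power, take $\psi(y)=R\sigma^{-2}\sin(y/R)$ with a large integer $R$. Then $2\psi'-\psi^2\ge2\sigma^{-2}-y^2(\sigma^{-4}+\sigma^{-2}R^{-2})$, and the lower limit is at least $\sigma^{-2}-R^{-2}$.

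In the other case, start from a compactly supported $C^1$ function with $\int(2\psi'-\psi^2)dQ>I'$. Extend it with period $2\pi R$. For a large integer $R$ the inequality persists, by dominated convergence. Then pass to a Fejér mean, which approximates the function in $C^1$. Weak convergence gives (16).

Now shift the argument of $\psi$ by $f_0$, and make the coefficients rational by an arbitrarily small change. Choose a rational constant $\Lambda$ bounding $|\psi|^2$ and $|\psi'|$ in the unit strip. For small $a$ we have $s=\sqrt a$, and this pair is in the list. The function $2\psi'-\psi^2$ is Lipschitz, so replacing $f_0+\xi_i$ by $y_i$ changes it by $O(a)$. The last term of $g$ is $C_0a^{1/8}\Lambda$. Both tend to zero with $a$, and the claim follows from (7), (15) and (16).

(c) Let $I'>0$. Then $J_\infty=\infty$ almost surely. By (6), the mean of the first $\lfloor a^2I'n\rfloor$ answers is normal, with mean $\Delta$ and variance $(1+o(1))/(I'n)$. With probability tending to one, it is known after $n$ measurements.

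The triples $(\zeta_i,y_i,\omega_i)$ are independent and identically distributed. Their family of laws is differentiable in quadratic mean, with information $I(Q)$. By the almost everywhere convolution theorem [16, Theorem 8.9], the limiting variance of an estimator that is asymptotically normal for every $\Delta$ is at least $1/I(Q)$ for almost every $\Delta$. Hence $I'\le I(Q)$. ∎

## 5. MINIMIZATION OVER ARBITRARY BOUNDED CLASSES

Let $\mathcal C$ be any class of measurable functions with $|f|\le a$. In the *offset model*, a measurement at $x$ returns $f(x)+c+aZ$, where $Z$ is a fresh standard normal variable and $c\in[-a,a]$ is an unknown constant. An offset has to be allowed, since a constant is itself an admissible dependent noise.

**Theorem 3.** *Let assumption 2 hold, and let $a$ and $\alpha\in(0,1]$ be known.*

*(a) Let the loss be any measurable function of $f$ and of the final decision, with values in $[0,1]$. Suppose that in the offset model an algorithm with $m$ measurements has expected loss at most $\ell_0$ for all $f\in\mathcal C$ and all $c$. Then for every $n\ge8m/(c_0\alpha^2)$ there is an algorithm with $n$ measurements such that, for all $f\in\mathcal C$,*

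$$\mathbb E\big(\mathrm{loss}\cdot\mathbf 1_{E_n}\big)\le\ell_0+\frac2{c_0\alpha^2n}.$$

*Here $E_n$ is the event that at least $\alpha n$ of $|\xi_1|,\dots,|\xi_n|$ are at most $a$.*

*(b) Put $e(x)=f(x)-\inf f$. Suppose that for each $m$ some algorithm in the offset model has $\mathbb E\sum_{j\le m}e(x_j)\le R(m)$ for all $f\in\mathcal C$ and all $c$. Let $\mathbb P(|\xi_i|\le a\mid\mathcal F_{i-1})\ge\alpha$ for all $i$. Then for each $n$ there is an algorithm such that, for all $f\in\mathcal C$,*

$$\mathbb E\sum_{i\le n}e(x_i)\le\frac C{\alpha^2}\Big(a+\sum_{l\ge0:\ 2^l\le\alpha^2n}R(2^l)\Big).$$

In the opposite direction, the noise $c+aZ$ satisfies the condition of (b) with $\alpha=0.47$, so lower bounds for the offset model also apply to dependent noises.

As an example, take bounded convex functions on a convex body in $\mathbb R^d$. For centred sub-Gaussian noise, [17] gives regret at most of order $ad^{7/4}\sqrt m$, up to logarithmic factors. Part (b) turns this into $ad^{7/4}\sqrt n/\alpha$, up to logarithmic factors, for dependent noises with no centring and no moments.

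Proof. Use the converter of Theorem 2(a). To imitate a measurement at $x$, request four times the half-difference between $x$ and a reference point $z$. Return twice the mean of the four answers. In the Gaussian model this equals $f(x)-f(z)+aZ$, which is the offset model with $c=-f(z)$.

(a) Keep $z$ fixed. If $J_n\ge4m$, return the decision of the given algorithm; otherwise decide arbitrarily. By (6), the first case contributes at most $\ell_0$. On $E_n$, the second case implies $M_n\ge c_0\alpha^2n/2$, by (12). This has probability at most $2/(c_0\alpha^2n)$.

(b) By (14), $\mathbb E(a^2g(y_i)\mid\mathcal F_{i-1})\ge c_0\alpha^2$. Apply Theorem 1 conditionally from the moment when a request is opened, and let $\nu$ be the duration of that request. Optional stopping in (7) at $\min(\nu,k)$, followed by $k\to\infty$, shows that the conditional mean of $\nu$ is at most $2/(c_0\alpha^2)$. So all requests are answered, and (6) is an equality.

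We renew the reference point by the doubling device of [18]. The case $\alpha^2n<1$ is trivial, so let $2^L\le\alpha^2n<2^{L+1}$. In period $l=0,\dots,L$, run the algorithm with horizon $2^l$ and reference point $z_l$. The point $z_0$ is arbitrary, and $z_{l+1}$ is drawn uniformly from the $2^l$ points chosen by the algorithm in period $l$. Then $\mathbb Ee(z_{l+1})\le2^{-l}R(2^l)$.

The expected regret of all these periods is at most

$$\frac8{c_0\alpha^2}\sum_{l\le L}\big(R(2^l)+2^l\,\mathbb Ee(z_l)\big)\le\frac8{c_0\alpha^2}\Big(2a+3\sum_{l\le L}R(2^l)\Big).$$

Any remaining measurements are made at $z_{L+1}$. They add at most $n2^{-L}R(2^L)\le2\alpha^{-2}R(2^L)$. ∎

## 6. SIGNAL DETECTION AND RANDOM PARAMETERS

Consider the detection model of [1], first with a constant amplitude:

$$y_n=\tau u_n+v_n,\qquad|\tau|\le a.$$

The observed probing signal $u_n$ is uniform on $[-1/2,1/2]$ and independent of the past together with the noise $v_n$.

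Put $\zeta_n=\mathrm{sign}\,u_n$ and $\lambda_n=|u_n|$, and include $\lambda_n$ in $\mathcal F_{n-1}$. Then $y_n/\lambda_n=\tau\zeta_n+v_n/\lambda_n$ has the form of Section 2. Given a score $(\psi,\Lambda)$, use at step $n$ the score $\big(\lambda_n\psi(\lambda_n\,\cdot),\ \lambda_n^2\Lambda(\lambda_n\,\cdot)\big)$. Inequality (7) becomes

$$J_n\ge a^2\sum_{i\le n}u_i^2\,g(y_i)-1-M_n.$$

Apply to the answers any test designed for independent $N(\tau,a^2)$ observations, with a fixed or a sequential sample size. By (6), for every noise, the probabilities of a false alarm and of wrongly declaring the signal absent do not exceed their Gaussian values.

With the score of Theorem 2(a), all answers arrive almost surely if, for infinitely many $n$, at least $\alpha n$ of $|v_1|,\dots,|v_n|$ are at most $a$. Indeed, (14) bounds $g(y_i)$ below by a bounded function of $v_i$ alone. The martingale law of large numbers then allows $u_i^2$ to be replaced by its mean $1/12$. The test then has exactly its Gaussian power function.

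In [1] the function may also depend on a random parameter. We return to probing by signs, and let

$$y_n=f_{\tau_n}(x_n)+\xi_n,\qquad f=\int f_\tau\,dP_\tau.$$

Here $\tau_n$ has law $P_\tau$, is $\mathcal F_n$-measurable and is independent of $\mathcal F_{n-1}$. The pair $(\zeta_n,\omega_n)$ is independent of $(\mathcal F_{n-1},\tau_n,\xi_n)$. As in [1], the noise may depend on $\tau_n$.

**Theorem 4.** *(a) If $|y_n|\le a$ always, there is a converter that answers every request with exactly the Gaussian law, using fewer than 8 measurements per answer on average.*

*(b) If it is known only that $|f_\tau|\le1$ and $\mathbb E\xi_n^2\le1$, then no converter with exactly Gaussian answers has a uniformly bounded mean time to its first answer.*

Proof. (a) Round $\zeta_ny_n/a$ at random to a sign with the same mean. Given the past, this sign has mean $\mu=\Delta_j/a$. We use the Poisson acceptance device of exact simulation [19].

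Draw $t$ with density proportional to $\phi(t)e^{|t|}$. Produce a Poisson number of signs, with mean number $2|t|$, and accept $t$ if all of them equal $\mathrm{sign}\,t$. The probability of acceptance is $e^{-|t|+\mu t}$. Hence the first accepted $t$ has law $N(\mu,1)$, and we answer $at$. By Wald's identity, the mean number of measurements is

$$2e^{-\mu^2/2}\int|t|\,\phi(t)e^{|t|}dt<8.$$

(b) Take $f_\tau(x^\pm)=\pm\tau$ and a large $R$. Let the $b_n$ be independent indicators of probability $R^{-2}$, and let $\xi_n=b_nRZ_n$ with independent standard normal $Z_n$. Compare the cases $\tau_n=0$ and $\tau_n=b_n$.

The two laws of $(\zeta_n,y_n)$ are within $R^{-3}$ in total variation. Couple the two runs step by step. Their first answers differ with probability at most $R^{-3}\mathbb E\nu$, where $\nu$ is the time of the first answer in the first case. These answers have laws $N(0,a^2)$ and $N(R^{-2},a^2)$, whose distance exceeds $R^{-2}/(3a)$ for large $R$. Thus $\mathbb E\nu\ge R/(3a)$, and $R$ is arbitrary. ∎

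So for unbounded noises, the assumption of Sections 2–4 that $f$ is nonrandom cannot simply be dropped.
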